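# Minimax Kriging Over Space With and Without a Latent Low-Dimensional Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatio-temporal process is observed with an unknown heteroscedastic nugget effect at $p$ locations and $n$ times, and is to be predicted at a new location. Huang, Yao and Zhang (2016) bounded the prediction error when the process is driven by finitely many factors with smooth loadings. We replace their bound by the minimax rate, for every factor strength and without any relation between $n$ and $p$. We then determine how closely any predictor can reproduce kriging with the true covariance, both in their model and with the factor structure removed. For fields of mean square smoothness two on an evenly spread design, the minimax squared distance without factors is of order $p^{-1/3}n^{-2/3}\log(en^2/p)+p^{-2}$ if $n\ge\sqrt p$, and $p^{-2/3}$ otherwise. The logarithm is necessary. The upper bounds need neither Gaussianity nor spatial stationarity, and they allow serial dependence.

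## 1 Introduction

The kriging weights depend on a covariance function that is rarely known. Stein (1988) and Putter and Young (2001) showed that a substitute for it does no asymptotic harm when the corresponding Gaussian laws are equivalent or contiguous. Siviero, Chautru and Clémençon (2024) bounded the excess risk of a nonparametric plug-in rule for stationary isotropic Gaussian fields.

When the field is observed repeatedly, stationarity in time can take the place of stationarity in space. Huang, Yao and Zhang (2016), hereafter HYZ, took this route. They assumed finitely many factors, with twice differentiable loadings and a strength index $\delta\in[0,1]$. Their Theorem 2 requires $p^\delta n^{-1/2}\to0$, and bounds the error at a new location by
$$O_p\{h^2+p^\delta(nh)^{-1/2}+(ph)^{-1/2}\},\qquad h\to0,\tag{1.1}$$
plus a term due to a penalty. For strong factors ($\delta=0$), the best bandwidth $h$ gives $\min(n,p)^{-2/5}$.

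Chen *et al.* (2020) extended the model to multivariate fields and estimated the loadings by sieves. For discretely observed curves with a fixed number of strong factors, Ofner and Hörmann (2023) obtained the uniform rate $\{p^{-1}+n^{-1}\log p\}^{1/2}$. Fan, Liao and Wang (2016) showed, also for strong factors, that smooth loadings can be learned by pooling over both dimensions. All these results rest on a factor structure, and they do not give the minimax cost of learning the kriging weights.

In this paper we strengthen (1.1) in three respects. We describe them here for smoothness two and an evenly spread design.

First, in the model of HYZ the minimax prediction error is of order
$$p^{-1/2}+p^{-\delta/6}(np)^{-1/3}.$$
Second, in the same model the minimax distance to the *ideal* kriging predictor, which uses the true covariance, is of order $p^{-\delta/6}(np)^{-1/3}+p^{-1-\delta/2}$. Hence the ideal mean squared error, including its constant, is uniformly attainable exactly when $n/p^{(1-\delta)/2}\to\infty$. Third, and most importantly, we discard the factor structure and again find the minimax distance, up to constants.

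For example, let $n=p$ and $\delta=0$, so that (1.1) is at best $p^{-2/5}$. The prediction error becomes $p^{-1/2}$. The distance to ideal kriging is $p^{-2/3}$ with factors and $(\log p/p)^{1/2}$ without them.

Several ingredients are borrowed. Cross-sectional averages were used as proxies for factors by Pesaran (2006) and Fan and Liao (2022). Multilevel estimators of covariances and linear operators appear in Harbrecht *et al.* (2024), Jin *et al.* (2022) and Chen and Sanz-Alonso (2026). An interpolation floor for a common design appears in Cai and Yuan (2011). In the present problem the response is never observed, and the regressors carry an unknown nugget effect. The main new steps are a multilevel oracle inequality for the kriging weights and a lower bound that matches it level by level.

Section 2 specifies the models. Sections 3 and 4 construct the predictors, and Section 5 states the results. The proofs are in the Appendix.

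## 2 Models

### 2.1 Setting

As in Theorem 2 of HYZ, there is no regression term. We observe
$$y_t(s)=\xi_t(s)+\varepsilon_t(s),\qquad t=1,\dots,n,\quad s\in\{s_1,\dots,s_p\}\subset\mathcal S=[0,1]^2 .$$
Write $y_t,\xi_t,\varepsilon_t$ for the $p$-vectors of values at the sites. All means are zero, and the covariance of $\xi_t(\cdot)$ does not depend on $t$. The nugget $\varepsilon_t$ is uncorrelated with $\xi_t(\cdot)$, and $\operatorname{Var}(\varepsilon_t)=D=\operatorname{diag}(\sigma_i^2)$ with $\sigma_i^2\le C_0$. The target is $\xi_t(s_0)$, for given $1\le t\le n$ and $s_0\in\mathcal S$.

Let $\Gamma=\operatorname{Var}(y_t)$ and $\|v\|_\Gamma^2=v'\Gamma v$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|_1$ for the $\ell_1$ norm. For a random variable, $\|\cdot\|_\gamma$ is the $L_\gamma$ norm.

Throughout, $n,p\to\infty$. The law of the process, the sites, $s_0$ and $t$ may vary with $n$, but the constants $c,C,C_0,C_1$ do not. All $O_p$ bounds are therefore uniform over the stated conditions.

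Fix $\alpha\ge2$ and $\delta\in[0,1]$, and put
$$m=\lfloor\alpha\rfloor,\qquad \rho=p^{-\delta/2},\qquad q=p\rho^2=p^{1-\delta}.$$
All squares have sides parallel to the axes.

> **Condition 1.** For some $\eta\le p^{-1/2}\log p$, every square in $\mathcal S$ of side $h\ge\eta$ contains between $ph^2/C_0$ and $C_0ph^2$ sites.
>
> **Condition 2.** For every square $Q\subset\mathcal S$ of side $h$, there is a random polynomial $\pi_Q$ of degree at most $m$ such that $\sup_{s\in Q}\|\xi_t(s)-\pi_Q(s)\|_2\le C_0\rho h^\alpha$.

Condition 1 is a quantitative replacement for Condition 5 of HYZ, and it implies $\eta^2\ge c/p$. It holds with $\eta\asymp p^{-1/2}$ for regular or jittered grids. It holds with $\eta\asymp(\log p/p)^{1/2}$, with probability tending to one, for independent sites whose density is bounded above and below.

Condition 2 is mean square Hölder–Zygmund smoothness, and it does not restrict the rank. For example, it holds with $\rho=1$ for a Matérn field of smoothness $\alpha$, by Taylor expansion of the part with frequencies below $1/h$.

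### 2.2 A finite-dimensional representation

Some of the results also use the following condition.

> **Condition 3.** $\xi_t(s)=\rho\,b(s)'x_t$, where $\operatorname{Var}(x_t)=I_d$ and $d$ is fixed. The function $b$ is bounded and Lipschitz with constant $C_0$, and $p^{-1}\sum_ib(s_i)b(s_i)'\ge I_d/C_0$.

We then write $\xi_t=Ax_t$. Conditions 2 and 3 with $\alpha=2$ cover the model of HYZ, when the bounds in their Conditions 2 and 4 are read as uniform in $p$, as in their proof. We have moved the scale from the factors to the loadings.

The rates will be expressed through
$$\kappa=\Big(\frac q{n^\alpha}\Big)^{1/(\alpha+1)},\qquad h_*=q^{-1/(2\alpha+2)},\qquad R_0=\rho^2h_*^{2\alpha}=\frac1{ph_*^2},\qquad R_\eta=\rho^2\eta^{2\alpha}.$$
Here $R_0$ is the squared error of smoothing one surface, and $R_\eta$ is that of interpolating a noiseless surface.

## 3 Estimation

### 3.1 Local averages and approximation spaces

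For $s\in\mathcal S$ and $h\le1$, choose a square in $\mathcal S$ of side $h$ that contains $s$. Let $w(s,h)\in\mathbb R^p$ be the shortest vector that is supported on the sites in this square and satisfies $\sum_iw_i\pi(s_i)=\pi(s)$ for all polynomials $\pi$ of degree at most $m$.

Partition $\mathcal S$ into $4^j$ dyadic squares. Let $V_j\subset\mathbb R^p$ consist of the site values of the piecewise polynomials of degree at most $m$ on this partition. These spaces are nested, and $\dim V_j\le C4^j$. Let $P_U$ denote the orthogonal projection onto a space $U$, and put $P_j=P_{V_j}$.

Finally, fix a dyadic partition $Q_1,\dots,Q_K$ with $K\ge8C_0^3$. Let $F$ be the $p\times K$ matrix with entries $p^{-1}I(s_i\in Q_k)$.

**Lemma 1.** *Let Conditions 1 and 2 hold, and let $p$ be large.*

*(i) There is a constant $C_1$ such that, for $C_1\eta\le h\le1$, the vector $w=w(s,h)$ exists and*
$$\|w\|^2\le C/(ph^2),\qquad |w|_1\le C,\qquad \|w'\xi_t-\xi_t(s)\|_2\le C\rho h^\alpha .$$

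*(ii) $E\|(I-P_j)\xi_t\|^2\le C_0^2\,q4^{-j\alpha}$.*

*(iii) Under Condition 3, $F'A=\rho G$, where the $d$ singular values of $G$ lie in $[c,C]$.*

### 3.2 Nugget variances

Take two blocks of $N=\lfloor n/9\rfloor$ consecutive times, at distance at least $N$ from each other and from $t$. Let $\widehat\Gamma_1$ and $\widehat\Gamma_2$ be the averages of $y_ky_k'$ over these blocks.

Let $v_i$ be the $i$th coordinate vector minus $w(s_i,p^{-1/4})$. Solve the linear system
$$\sum_{k=1}^pv_{ik}^2\,\widehat\sigma_k^2=v_i'\widehat\Gamma_1v_i,\qquad i=1,\dots,p.\tag{3.1}$$
Truncate the solutions to $[1/C_0,C_0]$, and let $\widehat D$ be the resulting diagonal matrix.

## 4 Kriging

When $\Gamma$ is invertible, the ideal predictor is $\xi_t^*=\lambda^{*\prime}y_t$, with $\lambda^*=\Gamma^{-1}\operatorname{Cov}\{y_t,\xi_t(s_0)\}$. Let $R^*$ be its mean squared error. For fixed weights $\lambda$,
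$$E\{\lambda'y_t-\xi_t(s_0)\}^2=R^*+\|\lambda-\lambda^*\|_\Gamma^2 .\tag{4.1}$$
Each predictor below is set to zero if an inverse in its definition does not exist.

### 4.1 Kriging by block averages

Put $f_k=F'y_k$ and $\widehat M=n^{-1}\sum_{k=1}^nf_kf_k'$. Let $\widehat M_d^+$ be the pseudo-inverse of the best rank-$d$ approximation of $\widehat M$. As in the theory of HYZ, $d$ is taken as known. Define
$$\widehat\xi_t^{\,B}=f_t'\widehat M_d^+\,\frac1n\sum_{k=1}^nf_k\,y_k'w(s_0,h),\qquad h=\max\{q^{-1/(2\alpha)},(nq)^{-1/(2\alpha+2)}\}.\tag{4.2}$$

### 4.2 Multilevel kriging

Let $U_{j_0}\subset\dots\subset U_J$ be subspaces of $\mathbb R^p$, which may depend on the first block. Let $h_j=2^{j-J}h_J\in[C_1\eta,1]$ be deterministic, and put $w_j=w(s_0,h_j)$. Let the columns of $B_j$ be a basis of $\widehat D^{-1}U_j$, and set
$$\widehat H_j=B_j(B_j'\widehat\Gamma_2B_j)^{-1}B_j',\qquad \widehat H_{j_0-1}=0 .$$
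The multilevel predictor is $\widehat\lambda'y_t$, where
$$\widehat\lambda=\sum_{j=j_0}^J(\widehat H_j-\widehat H_{j-1})(\widehat\Gamma_2-\widehat D)\,w_j .\tag{4.3}$$
Thus narrow, noisy local averages are regressed on few variables, and wide ones on many. Subtracting $\widehat D$ removes the nugget correlation between the two sides of each regression.

We take $J$ to be the least integer with $4^J\ge(nq)^{1/(\alpha+1)}=n\kappa$, and use (4.3) in two ways.

* **General fields.** Take $U_j=V_j$ and $h_j=2^{j-J}h_*$. Let $j_0$ be the least $j\ge0$ with $4^{j\alpha}\ge q$ and $h_j\ge C_1\eta$. Call the predictor $\widehat\xi_t^{\,G}$.
* **Factor models.** Take $j_0=J$ and $h_J=\max\{(nq)^{-1/(2\alpha+2)},C_1\eta\}$. Let $U_J$ be the column space of $P_J(\widehat\Gamma_1-\widehat D)F$. Call the predictor $\widehat\xi_t^{\,F}$. It does not use $d$.

## 5 Asymptotic properties

We consider three alternative conditions on the dependence.

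> **Condition 4.** All $\sigma_i^2\ge1/C_0$. The sequence $\{y_t\}$ is strictly stationary and $\beta$-mixing with $\beta_k\le C_0k^{-\theta}$, and $\|v'y_t\|_\gamma\le C_0\|v'y_t\|_2$ for all $v$. Here $\gamma>4$ and $\theta>\gamma/(\gamma-4)$.
>
> **Condition 4′.** Given $x_1,\dots,x_n$, the $np$ variables $\varepsilon_k(s_i)$ are orthogonal, with second moments at most $C_0$. Also, $(n^{-1}\sum_kx_kx_k')^{-1}=O_p(1)$.
>
> **Condition 4″.** $\max_{i,j}\operatorname{Var}\{n^{-1}\sum_ky_k(s_i)y_k(s_j)\}=O(1/n)$, and $p^\delta n^{-1/2}\to0$.

Condition 4′ involves no mixing and only second moments. Condition 4″ consists of a growth condition of HYZ and the bound that they draw from mixing in the proof of their Lemma 3.

### 5.1 On the prediction error

**Theorem 1.** *Let Conditions 1–3 hold with $\delta<1$.*

*(i) Under Condition 4 or 4′, $\;|\widehat\xi_t^{\,B}-\xi_t(s_0)|^2=O_p\{(1+\kappa)/p\}$.*

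*(ii) Under Condition 4″, $\;|\widehat\xi_t^{\,B}-\xi_t(s_0)|^2=O_p(p^{-1}+p^\delta n^{-1})$.*

**Remark 1.** Both parts give an error of smaller order than (1.1), for every $h\to0$. Part (i) also applies when $p^\delta n^{-1/2}\not\to0$. If $\delta=1$, the zero predictor has squared error $O_p(1/p)$.

### 5.2 On the distance to ideal kriging

Put $\tau^2=n^{-1}+R_\eta$.

**Proposition 1.** *Let Conditions 1, 2 and 4 hold. Suppose that there are deterministic numbers $K_j\le K_J=o(n)$ and $0<\Delta_j\le C$ such that*
$$\dim U_j\le K_j,\qquad \max_j\Delta_j^{-1}\operatorname{tr}\{(I-P_{U_j})\operatorname{Var}(\xi_t)\}=O_p(1).$$
*Then $\|\widehat\lambda-\lambda^*\|_\Gamma^2$ and $|\widehat\lambda'y_t-\xi_t^*|^2$ are both $O_p(\mathcal B+\mathcal V)$, where*
$$\mathcal B=\rho^2h_{j_0}^{2\alpha}+\sum_{j=j_0+1}^J(\Delta_{j-1}+\tau^2)\rho^2h_j^{2\alpha}+(\Delta_J+\tau^2)R^*,\qquad \mathcal V=\sum_{j=j_0}^J\frac{K_j/n+\tau^2}{ph_j^2}.$$

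With $\bar\kappa=\min(\kappa,1)$, define
$$r_G=R_0\,\bar\kappa\log(e/\bar\kappa)+R_\eta,\qquad r_F=\kappa/p+R_\eta .$$

**Theorem 2.** *Let Conditions 1, 2 and 4 hold.*

*(i) If $\kappa\to0$, then $|\widehat\xi_t^{\,G}-\xi_t^*|^2=O_p(r_G)$.*

*(ii) If $\kappa\to0$ and Condition 3 holds, then $|\widehat\xi_t^{\,F}-\xi_t^*|^2=O_p(r_F)$.*

*In both cases the same bound holds for the excess risk $\|\widehat\lambda-\lambda^*\|_\Gamma^2$.*

*(iii) If $\kappa$ is bounded away from zero, then $|w(s_0,h_*)'y_t-\xi_t^*|^2=O_p(r_G)$. If Condition 3 also holds, then $|\widehat\xi_t^{\,B}-\xi_t^*|^2=O_p(r_F)$.*

### 5.3 On optimality

Let $\mathcal P_G$ be the class of Gaussian models that are independent over time, have $D=I$, and satisfy Conditions 2 and 4. Let $\mathcal P_F$ be the subclass that satisfies Condition 3 for a given $d$. The constant in Conditions 2–4 is fixed and sufficiently large.

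**Theorem 3.** *Let Condition 1 hold. There is $c>0$ such that, for all large $n$ and every measurable function $\widetilde\xi$ of the data,*

*(i) $\;\sup_{\mathcal P_F}P\{|\widetilde\xi-\xi_t(s_0)|^2\ge c(1+\kappa)/p\}\ge c$;*

*(ii) $\;\sup_{\mathcal P_F}P\{|\widetilde\xi-\xi_t^*|^2\ge c\,r_F\}\ge c$;*

*(iii) $\;\sup_{\mathcal P_G}P\{|\widetilde\xi-\xi_t^*|^2\ge c\,r_G\}\ge c$.*

*In (ii) and (iii), if $R_\eta$ exceeds half of the stated rate, we also assume that no site lies within distance $\eta/C_0$ of $s_0$.*

**Remark 2.** (i) We have $r_G=o(R_0)$ if and only if $\kappa\to0$, and likewise $r_F=o(1/p)$ if and only if $\kappa\to0$. By (4.1), the weights (4.3) then have risk $\{1+o_p(1)\}R^*$ for every field with $R^*\asymp R_0$, and for every factor model with $R^*\asymp1/p$. For $\alpha=2$ and $\delta=0$, the threshold is $n/\sqrt p\to\infty$.

(ii) Keeping only one level in the proof of Theorem 3(iii) gives a model with a single factor, and the lower bound $R_0\bar\kappa$ when $R_\eta\le r_G/2$. The polynomial gap between $r_F$ and $r_G$ is therefore due to the strength of the factors rather than to their finite number.

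(iii) The predictors use $\alpha$, $\delta$, $\eta$ and $C_0$. We do not study adaptation, or the case $\alpha<2$. The logarithm is sharp for the class in Condition 2. For the smaller class with bounded second derivatives in mean square, the bound in (ii) determines the rate only up to this logarithm.

## Appendix: Technical proofs

**Proof of Lemma 1.** (i) On a square $Q$ of side $h$, a polynomial $\pi$ of degree at most $m$ has gradient at most $Ch^{-1}\sup_Q|\pi|$. Hence $|\pi|\ge\frac12\sup_Q|\pi|$ on some subsquare of side $h/C_1$. Condition 1 gives
$$\pi(s)^2\le\frac C{ph^2}\sum_{s_i\in Q}\pi(s_i)^2 .$$
The Riesz representation theorem yields $w$ and the bound on $\|w\|$. Since $Q$ contains at most $C_0ph^2$ sites, $|w|_1\le C$. Subtracting $\pi_Q$ from $\xi_t(\cdot)$ gives the last bound.

(ii) Approximate $\xi_t(\cdot)$ by $\pi_Q$ on each dyadic square, and sum over the sites.

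(iii) For a unit vector $v$, some site has $|b(s_i)'v|\ge C_0^{-1/2}$. As $K\ge8C_0^3$, the function $b'v$ has constant sign and modulus at least $C_0^{-1/2}/2$ on the cell of this site. The cell contains at least $cp$ sites, so $\|Gv\|\ge c$. The upper bound holds because $b$ is bounded. ∎

**Lemma 2.** *Let Condition 4 hold, and let $\widehat\Gamma$ be the average of $y_ky_k'$ over at least $N$ consecutive times.*

*(i) $E\{u'(\widehat\Gamma-\Gamma)v\}^2\le C\|u\|_\Gamma^2\|v\|_\Gamma^2/n$ for all $u,v$.*

*(ii) Let $K_J=o(n)$ and $\epsilon>0$. There is $c_\epsilon>0$ such that, for large $n$ and every fixed subspace $W$ of dimension at most $K_J$,*
$$P(v'\widehat\Gamma v\ge c_\epsilon\|v\|_\Gamma^2\text{ for all }v\in W)\ge1-\epsilon .$$

*(iii) If Conditions 1 and 2 also hold, then $E\|(\widehat D-D)v\|^2\le C\tau^2\|v\|^2$ for every fixed $v$.*

**Proof.** (i) For functions $X,Y$ of observations $k$ steps apart, the inequality of Davydov (1968) gives $|\operatorname{Cov}(X,Y)|\le C\beta_k^{1-4/\gamma}\|X\|_{\gamma/2}\|Y\|_{\gamma/2}$. Apply it to the products $(u'y_k)(v'y_k)$, and use $\sum_k\beta_k^{1-4/\gamma}\le C$.

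(ii) We use the small-ball argument of Koltchinskii and Mendelson (2015). By the Paley–Zygmund inequality, each set $\{y:|v'y|\ge\|v\|_\Gamma/2\}$ has probability at least $3c$, for some $c>0$. For $v\in W$, these sets form a class of VC dimension $O(K_J)=o(n)$.

Retain every $k$th observation, with $k$ fixed. Successive use of the coupling lemma of Berbee (1979) gives i.i.d. copies of the retained observations, each differing from its original with probability at most $\beta_k$. By the uniform law of large numbers of Vapnik and Chervonenkis (1971), with probability tending to one every set in the class contains a fraction at least $2c$ of the copies.

By Markov's inequality, the fraction of mismatches exceeds $c$ with probability at most $\beta_k/c$. Outside these exceptional events, $v'\widehat\Gamma v\ge c\|v\|_\Gamma^2/(8k)$ on $W$. Now choose $k$ large.

(iii) The matrix of the system (3.1) is $I+o(1)$ in the maximum row sum norm, because $\|w(s_i,p^{-1/4})\|^2\le Cp^{-1/2}$. Its inverse is therefore bounded in that norm. By Lemma 1(i),
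$$v_i'\Gamma v_i=\sum_kv_{ik}^2\sigma_k^2+O(\rho^2p^{-\alpha/2})=O(1).$$
Part (i) and Minkowski's inequality give $E(\widehat\sigma_i^2-\sigma_i^2)^2\le C(n^{-1}+\rho^4p^{-\alpha})\le C\tau^2$. Truncation does not increase the error. ∎

**Proof of Theorem 1.** Write $f_k=\rho Gx_k+e_k$, where $e_k=F'\varepsilon_k$ and $E\|e_k\|^2\le C_0/p=o(\rho^2)$.

Put $\widehat V=n^{-1}\sum_kx_kx_k'$. The Cauchy–Schwarz inequality gives $\widehat M/\rho^2=G\widehat VG'+o_p(1)$. Under Condition 4 or 4″ we also have $\widehat M/\rho^2=GG'+o_p(1)$, so that $\widehat V\to I$ in probability. Thus in all three cases
$$\widehat V^{-1}=O_p(1),\qquad \|\widehat M_d^+\|=O_p(\rho^{-2}),\qquad \|f_t\|=O_p(\rho).$$

Let $\widehat P$ project onto the $d$ leading eigenvectors of $\widehat M$. By the optimality of principal components,
$$\frac1n\sum_k\|(I-\widehat P)f_k\|^2\le\frac1n\sum_k\|e_k\|^2=O_p(1/p).$$
Since $\widehat V^{-1}=O_p(1)$, it follows that $\rho\|(I-\widehat P)G\|=O_p(p^{-1/2})$. Hence $\|(I-\widehat P)f_t\|=O_p(p^{-1/2})$.

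Let $w=w(s_0,h)$, and choose $g$ with $G'g=\sum_iw_ib(s_i)$ and $\|g\|\le C$. Put
$$v=w-Fg,\qquad Z=n^{-1}\sum_kf_k\,v'y_k .$$
Then $v'y_k=v'\varepsilon_k$ and $|v|_1\le C$. Also $\|v\|^2\le C/(ph^2)\le C\rho^2$, because $h^2\ge1/q$. Substituting $w'y_k=g'f_k+v'y_k$ in (4.2) gives
$$\begin{aligned}\widehat\xi_t^{\,B}-\xi_t(s_0)&=\{w'\xi_t-\xi_t(s_0)\}+g'e_t-g'(I-\widehat P)f_t+f_t'\widehat M_d^+Z\\&=O_p(\rho h^\alpha+p^{-1/2}+\|Z\|/\rho).\end{aligned}$$
The choice of $h$ gives $\rho^2h^{2\alpha}=\max(1,\kappa)/p$ and $(nph^2)^{-1}\le\kappa/p$.

It remains to bound $Z$. Note that $E\|e_kv'\varepsilon_k\|\le C\rho p^{-1/2}$, and hence $\|EZ\|\le C\rho p^{-1/2}$.

* Under Condition 4, Lemma 2(i) gives $\|Z-EZ\|=O_p\{\rho(nph^2)^{-1/2}\}$.
* Under Condition 4′, write $Z=\rho Gn^{-1}\sum_kx_kv'\varepsilon_k+n^{-1}\sum_ke_kv'\varepsilon_k$. Conditional orthogonality gives $E\|n^{-1}\sum_kx_kv'\varepsilon_k\|^2\le C/(nph^2)$.
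* Under Condition 4″, Minkowski's inequality and $|v|_1\le C$ give $\|Z-EZ\|=O_p(n^{-1/2})$.

The first two cases prove (i). The third proves (ii), since $\kappa\le1+q/n$. ∎

The next lemma transfers the smoothness of the field to the kriging weights.

**Lemma 3.** *Let $D$ and a fixed diagonal matrix $\widetilde D$ have diagonal entries in $[1/C_0,C_0]$. Let $U$ be a fixed subspace with $E\|(I-P_U)\xi_t\|^2\le\Delta$. Let $\Pi$ and $\Pi_U$ be the $L_2$ projections onto $\{v'y_t:v\in\mathbb R^p\}$ and $\{v'y_t:v\in\widetilde D^{-1}U\}$.*

*(i) $\|v'y_t-\Pi_U(v'\xi_t)\|_2^2\le C(1+\Delta)\|v\|^2$ for all $v$.*

*(ii) Let $\zeta$ be a linear combination of values of $\xi_t(\cdot)$. Write $\Pi\zeta=\lambda'y_t$ and $R=\|\zeta-\Pi\zeta\|_2^2$. Then $\|\lambda\|^2\le C_0R$, and*
$$\|(\Pi-\Pi_U)\zeta\|_2^2\le C(1+\Delta)\{\Delta R+\|(\widetilde D-D)\lambda\|^2\}.$$

**Proof.** Let $\widetilde v$ be the projection of $v$ onto $\widetilde D^{-1}U$ in the inner product defined by $\widetilde D$. Then $v-\widetilde v$ is orthogonal to $U$ in the Euclidean sense. Therefore
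$$\|v-\widetilde v\|_\Gamma^2\le(C_0+\Delta)\|v-\widetilde v\|^2\le C(1+\Delta)\operatorname{dist}(v,\widetilde D^{-1}U)^2.\tag{A.1}$$
Part (i) follows, because the norm in question is at most $\|v-\widetilde v\|_\Gamma+\|v'\varepsilon_t\|_2$.

For (ii), we have $R=\|\zeta-\lambda'\xi_t\|_2^2+\lambda'D\lambda$, which bounds $\|\lambda\|$. The normal equations read
$$D\lambda=E\{(\zeta-\Pi\zeta)\,\xi_t\}.$$
By the Cauchy–Schwarz inequality, $\|(I-P_U)D\lambda\|^2\le\Delta R$. Consequently
$$\|\lambda-\widetilde D^{-1}P_UD\lambda\|\le C_0\{\|(\widetilde D-D)\lambda\|+(\Delta R)^{1/2}\}.$$
Apply (A.1) with $v=\lambda$. ∎

**Proof of Proposition 1.** The joint law of the two blocks and $y_t$ is within total variation $2\beta_N\to0$ of the product of the three marginal laws. We may therefore assume that they are independent. Then
$$E(|\widehat\lambda'y_t-\xi_t^*|^2\mid\widehat\lambda)=\|\widehat\lambda-\lambda^*\|_\Gamma^2,$$
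so it suffices to bound this norm. Discarding a first-block event of arbitrarily small probability, we may assume that each trace in the statement is at most $C\Delta_j$.

Hold the first block fixed. Let $\Pi_j$ be the projection of Lemma 3 for $U_j$ and $\widehat D$, with $\Pi_{j_0-1}=0$. Define $H_j$ like $\widehat H_j$, with $\Gamma$ in place of $\widehat\Gamma_2$. Then $\Pi_j(v'\xi_t)=y_t'H_j(\Gamma-D)v$. Put
$$\lambda^\circ=\sum_j(H_j-H_{j-1})(\Gamma-D)w_j .$$

*Step 1: approximation error.* With $\zeta_j=\xi_t(s_0)-w_j'\xi_t$,
$$(\lambda^*-\lambda^\circ)'y_t=\sum_{j=j_0}^J(\Pi_j-\Pi_{j-1})\zeta_j+(\Pi-\Pi_J)\xi_t(s_0).$$
The terms are orthogonal, and $\|\zeta_j\|_2^2\le C\rho^2h_j^{2\alpha}$. This bounds the term $j=j_0$.

For $j>j_0$, use $\|(\Pi_j-\Pi_{j-1})\zeta_j\|_2\le\|(\Pi-\Pi_{j-1})\zeta_j\|_2$ and Lemma 3(ii), with $R\le\|\zeta_j\|_2^2$. For the last term, use the same lemma with $R=R^*$. The vectors $\lambda$ in these applications are deterministic, so Lemma 2(iii) gives $E\|(\widehat D-D)\lambda\|^2\le C\tau^2R$. Summing, and then applying Markov's inequality, we obtain $\|\lambda^*-\lambda^\circ\|_\Gamma^2=O_p(\mathcal B)$.

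*Step 2: sampling error.* Put $w_{J+1}=0$ and
$$u_j=w_j-w_{j+1},\qquad \mu_j=H_j(\Gamma-D)u_j,\qquad r_j=\sum_{i\ge j}(u_i-\mu_i).$$
By Lemma 3(i) and the geometric growth of $h_j$,
$$\|r_j\|_\Gamma\le C\sum_{i\ge j}\|u_i\|\le C(ph_j^2)^{-1/2}.\tag{A.2}$$
We have $\widehat H_j\widehat\Gamma_2\mu_j=\mu_j$ and $B_j'\{\Gamma(u_j-\mu_j)-Du_j\}=0$. Summation by parts, used twice, gives
$$\widehat\lambda-\lambda^\circ=\sum_j\widehat H_j\{(\widehat\Gamma_2-\Gamma)(u_j-\mu_j)-(\widehat D-D)u_j\}=\sum_j(\widehat H_j-\widehat H_{j-1})z_j,$$
where $z_j=(\widehat\Gamma_2-\Gamma)r_j-(\widehat D-D)w_j$.

Since the spaces are nested, $\widehat H_i\widehat\Gamma_2\widehat H_j=\widehat H_{\min(i,j)}$. Therefore
$$(\widehat\lambda-\lambda^\circ)'\widehat\Gamma_2(\widehat\lambda-\lambda^\circ)=\sum_jz_j'(\widehat H_j-\widehat H_{j-1})z_j\le\sum_jz_j'\widehat H_jz_j .$$
On the event of Lemma 2(ii) with $W=\widehat D^{-1}U_J$, all the inverses exist and $\widehat H_j\le H_j/c_\epsilon$. As $\widehat\lambda-\lambda^\circ\in W$, on this event
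$$\|\widehat\lambda-\lambda^\circ\|_\Gamma^2\le c_\epsilon^{-2}\sum_jz_j'H_jz_j .$$

Now $H_j=\sum vv'$, summed over a $\Gamma$-orthonormal basis of $\widehat D^{-1}U_j$, and $H_j\le\Gamma^{-1}\le C_0I$. By Lemma 2(i) and (A.2), the first part of $z_j$ contributes at most $CK_j/(nph_j^2)$ in conditional expectation. By Lemma 2(iii), the second part contributes at most $C\tau^2/(ph_j^2)$ in expectation. Hence $\|\widehat\lambda-\lambda^\circ\|_\Gamma^2=O_p(\mathcal V)$. ∎

**Proof of Theorem 2.** By Lemma 1(i), $w(s_0,h_*)'y_t$ has mean squared error at most $CR_0$. Hence $R^*\le CR_0$. Under Condition 3, the predictor $g'f_t$ with $G'g=b(s_0)$ and $\|g\|\le C$ shows that $R^*\le C/p$. These facts and Theorem 1 prove (iii), where necessarily $\delta<1$.

In the rest of the proof we use $1/n\le\kappa$ and $1/(ph_{j_0}^2)\le C$.

(i) Take $\Delta_j=q4^{-j\alpha}$ and $K_j=C4^j$. Then $4^{-\alpha}\kappa\le\Delta_J\le\kappa$ and $K_J\le Cn\kappa=o(n)$. For large $n$ we have $j_0\le J$. Since $\Delta_{j_0}\le1$, there are at most $C\log(e/\kappa)$ levels. At each level,
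$$\Delta_j\rho^2h_j^{2\alpha}=\Delta_JR_0\le\kappa R_0,\qquad \frac{4^j}{nph_j^2}=\frac{4^JR_0}n\le4\kappa R_0 .$$
By the minimality of $j_0$, either $\Delta_{j_0}\ge4^{-\alpha}$ or $h_{j_0}<2C_1\eta$. Hence $\rho^2h_{j_0}^{2\alpha}\le C(\kappa R_0+R_\eta)$.

Because $R_0\le1/(ph_{j_0}^2)$, the terms containing $\tau^2$ sum to at most $C\tau^2/(ph_{j_0}^2)\le C(\kappa R_0+R_\eta)$. Thus $\mathcal B+\mathcal V\le Cr_G$.

(ii) Put $A^+=(A'A)^{-1}A'$ and $\mathcal E=\rho^{-1}(\widehat\Gamma_1-\Gamma)F$. Since $\Gamma-D=AA'$,
$$\rho^{-1}P_J(\widehat\Gamma_1-\widehat D)F=P_JA(G'+A^+\mathcal E)+P_J(I-AA^+)\mathcal E-\rho^{-1}P_J(\widehat D-D)F .\tag{A.3}$$
The columns of $F/\rho$, the rows of $A^+$ and the vectors $(I-AA^+)v$ with $\|v\|=1$ all have bounded $\Gamma$-norm. By Lemma 2(i), $A^+\mathcal E=O_p(n^{-1/2})$, and the second term of (A.3) has squared Frobenius norm $O_p(4^J/n)=O_p(\kappa)$. By Lemma 2(iii), that of the third term is $O_p(\tau^2/q)$.

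With probability tending to one, $G'+A^+\mathcal E$ has a bounded right inverse. Multiplying (A.3) by it, and using Lemma 1(ii), we get
$$\|(I-P_{U_J})A\|_F^2=O_p(\kappa+\tau^2).$$
Apply Proposition 1 with $\Delta_J=\kappa+\tau^2$ and $K_J=K$. We have $R^*\le C/p$, $\rho^2h_J^{2\alpha}\le Cr_F$ and $(nph_J^2)^{-1}\le\kappa/p$. Hence $\mathcal B+\mathcal V\le Cr_F$. ∎

**Proof of Theorem 3(i) and (ii).** Fix a smooth function $\psi:\mathbb R^2\to[0,1]$ that equals one near the origin and is supported in the open ball of radius $1/4$. Put $\psi_h(s)=\psi\{(s-s_0)/h\}$. Let $Q_0$ be a corner square of $\mathcal S$, of side $1/4$ and at distance at least $1/4$ from $s_0$. We identify functions with their vectors of site values. All factors are independent standard normal.

Consider two models $P_0$ and $P_1$, with first loadings
$$a_0=\rho\psi_1,\qquad a_1=\rho(\psi_1+h^\alpha\psi_h).$$
In both, the other $d-1$ loadings are $\rho$ times fixed smooth bumps with disjoint supports in $Q_0$. They affect neither $\xi_t^*$ nor the likelihood ratio. Both models belong to $\mathcal P_F$, and $\|a_0\|^2\asymp q$.

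If $R_\eta\le r_F/2$, take $h=(nq)^{-1/(2\alpha+2)}$, which is then at least $\eta$. Otherwise take $h=\eta/C_0$, so that $\psi_h$ vanishes at all sites. In either case $h\to0$, and
$$\rho^2h^{2\alpha}\asymp r_F,\qquad \|a_1-a_0\|^2\le C\min(n^{-1},qh^{2\alpha+2}),\qquad |a_0'(a_1-a_0)|\le Cqh^{\alpha+2}.$$
Conditioning on the factors bounds the Kullback–Leibler divergence by $\mathrm{KL}\le n\|a_1-a_0\|^2/2\le C$. Hence $\int\min(dP_0,dP_1)\ge e^{-\mathrm{KL}}/2\ge2c'$ for some $c'>0$.

The ideal weights are $\lambda_i^*=a_i(s_0)\,a_i/(1+\|a_i\|^2)$. Therefore
$$a_0'(\lambda_1^*-\lambda_0^*)=\frac{\rho\|a_0\|^2}{1+\|a_0\|^2}\{h^\alpha+O(h^{\alpha+2})\}\ge c\rho h^\alpha .$$
So, under $P_0$, the variable $(\lambda_1^*-\lambda_0^*)'y_t$ is normal with variance at least $cr_F$. If $\epsilon$ is a small multiple of $r_F^{1/2}$, its modulus is below $2\epsilon$ with $P_0$-probability at most $c'$. Outside that event, $\widetilde\xi$ is at distance at least $\epsilon$ from one of the two ideal predictors. Thus $\sum_{i=0,1}P_i(|\widetilde\xi-\xi_t^*|\ge\epsilon)\ge c'$, which proves (ii).

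In these models, $\xi_t(s_0)-\xi_t^*$ is $N(0,R^*)$ and independent of the data. Under $P_0$, $R^*=\rho^2/(1+\|a_0\|^2)\asymp1/p$. This proves (i) for $\kappa\le1$. For $\kappa>1$ we have $R_\eta\le\kappa/p$, and (i) follows from (ii) because, by symmetry,
$$P(|\widetilde\xi-\xi_t(s_0)|\ge\epsilon)\ge\tfrac12P(|\widetilde\xi-\xi_t^*|\ge\epsilon).\qquad∎$$

**Proof of Theorem 3(iii).** If $R_\eta>r_G/2$, the claim follows from (ii), since $\mathcal P_F\subset\mathcal P_G$ and $r_F\ge R_\eta$.

Otherwise let $\kappa_0$ be a small constant. If $\kappa>\kappa_0$, supply further observations until $\kappa\in[\kappa_0/2,\kappa_0]$. This cannot make the problem harder, and it changes $r_G$ only by a constant factor. Since $R_\eta=o(R_0)$, we may thus assume that
$$\kappa\le\kappa_0,\qquad R_\eta\le R_0\kappa\log(e/\kappa).\tag{A.4}$$
We shall use the identity
$$R_0\kappa=\rho^2q\,(nq^2)^{-\alpha/(\alpha+1)}.\tag{A.5}$$

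*Step 1: the scales.* Let $M=2m+6$, $l_j=M^{-j}$ and $L_j=l_j^{-2}$. Let $\mathcal J$ be the set of integers $j$ such that
$$L_-:=(nq^2)^{1/(2\alpha+1)}\le L_j\le\min\{(nq)^{1/(\alpha+1)},\,p^{0.99}\}.$$
From (A.4), $R_0\le\rho^2$ and $\eta^2\ge c/p$, we get $\log(e/\kappa)\le C\log p$. Then (A.4) and (A.5) give $(nq^2)^{\alpha/(\alpha+1)}\le Cp^{\alpha+1}\log p$. For $\alpha\ge2$ we have $(\alpha+1)^2/\{\alpha(2\alpha+1)\}\le0.9$, so $L_-\le p^{0.9+o(1)}$. Also $(nq)^{1/(\alpha+1)}/L_-=\kappa^{-1/(2\alpha+1)}$. For small $\kappa_0$, it follows that
$$|\mathcal J|\ge c\log(e/\kappa).\tag{A.6}$$

For $j\in\mathcal J$, now define $h_j$ by $(h_jl_j)^{2\alpha+2}=1/(nq^2)$. With a small constant $c_0\le1$, put
$$\nu_j=qh_j^{2\alpha+2},\qquad \mu_j=c_0(ql_j^{2\alpha+2})^{1/2}.$$
These definitions give
$$n\mu_j^2\nu_j=c_0^2,\qquad \mu_j^2L_j\le c_0^2\nu_j\le1,\qquad \sum_j\nu_j\le2,\qquad 1\ge h_j\ge l_j\ge p^{-0.495}.\tag{A.7}$$
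In particular, all the scales are much larger than $\eta$.

*Step 2: an orthonormal system on the sites.* Divide $Q_0$ into $L_j$ equal cells of level $j$. Each cell has $M^2$ children. On each child place a rescaled copy of $\{x(1-x)y(1-y)\}^{m+2}$, extended by zero. This function has $m+1$ continuous derivatives.

For a cell $Q$, choose a nontrivial combination $\phi_Q$ of its $M^2$ bumps that is orthogonal, over the sites, to all polynomials of degree at most $2m+4$ in each variable. This is possible because $(2m+5)^2<M^2$. By Condition 1, each bump has squared norm of order $pl_j^2$. We may therefore normalize so that $\|\phi_Q\|=1$, and the coefficients are then at most $C(pl_j^2)^{-1/2}$ in modulus.

The vectors $\phi_Q$ of all the levels in $\mathcal J$ are orthonormal. Indeed, two distinct cells either have disjoint interiors, or the function of the larger cell is a polynomial of the above type on the smaller cell.

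*Step 3: the models.* Arrange the functions of level $j$ in pairs $(\phi_{ji},\phi_{ji}^\star)$, $i\le L_j/2$. For angles $\vartheta=(\vartheta_{ji})$, put
$$u_{ji}=\phi_{ji}\cos\vartheta_{ji}+\phi_{ji}^\star\sin\vartheta_{ji},\qquad a_j=c_0\rho h_j^\alpha\psi_{h_j}+\mu_j\sum_iu_{ji},\qquad \xi_t(s)=\sum_{j\in\mathcal J}a_j(s)x_{tj}.$$
The two parts of $a_j$ have scales $l=h_j$ and $l=l_j$. A part of scale $l$ is bounded by $C\rho l^\alpha$, and its derivatives of order $m+1$ are bounded by $C\rho l^{\alpha-m-1}$. On a square of side $h$, it is therefore within $C\rho l^\alpha\min\{1,(h/l)^{m+1}\}$ of a polynomial of degree $m$. Both sequences of scales are geometric and $\alpha<m+1$, so these errors sum to at most $C\rho h^\alpha$. Thus all the models belong to $\mathcal P_G$.

Let $A$ have columns $a_j$, so that $\Gamma=I+AA'$. The ideal predictor is
$$X=\omega'A'y_t,\qquad \omega=(I+A'A)^{-1}\big(a_j(s_0)\big)_{j\in\mathcal J},\qquad a_j(s_0)=c_0\rho h_j^\alpha .$$
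By Step 2,
$$(A'A)_{jk}=a_j(s_0)a_k(s_0)\,\psi_{h_j}'\psi_{h_k}+I(j=k)\,\mu_j^2L_j/2 .$$
Hence $\omega$ and $\det\Gamma$ do not depend on $\vartheta$. Also $\|a_j\|^2\le C\nu_j$, so that $\|\Gamma\|\le C$.

Since $\psi_{h_j}'\psi_{h_k}\le C_0ph_k^2$, the nonnegative matrix with entries $(A'A)_{jk}\,a_k(s_0)/a_j(s_0)$ has row sums at most $Cc_0^2\sum_k\nu_k$. Choose $c_0$ so that these sums are at most $1/3$. A Neumann series then gives $|\omega_j/a_j(s_0)-1|\le1/2$. By (A.4)–(A.6),
$$\Lambda:=\sum_j\omega_j^2\mu_j^2L_j/2\asymp\sum_j\rho^2q(h_jl_j)^{2\alpha}=|\mathcal J|R_0\kappa\ge c\,r_G .\tag{A.8}$$

*Step 4: the score.* Let $f$ be the density of the data, and let $\nabla$ act on $\vartheta$. The vectors $\dot u_{ji}=\partial u_{ji}/\partial\vartheta_{ji}$ are orthonormal, and they are orthogonal to every column of $A$. For fixed $\vartheta$, the variables $z_{kji}=\dot u_{ji}'y_k$ are therefore independent standard normal. They are also independent of the vectors $\chi_k=A'\Gamma^{-1}y_k$, which satisfy $\operatorname{Var}(\chi_k)\le I$ and $\operatorname{Var}(\chi_{kj})\le C\nu_j$. Differentiation gives
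$$\frac{\partial X}{\partial\vartheta_{ji}}=\omega_j\mu_jz_{tji},\qquad \frac{\partial\log f}{\partial\vartheta_{ji}}=\mu_j\sum_{k=1}^n\chi_{kj}z_{kji}.$$
In particular, $E\|\nabla X\|^2=\Lambda$ and $E\|\nabla X\|^4\le3\Lambda^2$.

Put $T=f^{-1}\operatorname{div}(f\nabla X)$. Then
$$T=-\sum_{j,i}\omega_j\mu_ju_{ji}'y_t+\sum_{k\ne t}\sum_{j,i}\omega_j\mu_j^2\chi_{kj}z_{kji}z_{tji}+\sum_j\omega_j\mu_j^2\chi_{tj}\sum_iz_{tji}^2 .$$
The first sum has second moment at most $\|\Gamma\|\Lambda$. The second has uncorrelated terms, so its second moment is at most $Cn\sum_j\omega_j^2\mu_j^4\nu_jL_j$. Conditioning on the $z_{tji}$ shows that the third has second moment at most $C\sum_j\omega_j^2\mu_j^4L_j^2$. By (A.7), $ET^2\le C\Lambda$.

*Step 5: conclusion.* We use a bounded version of the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Give $\vartheta$ the uniform distribution on the torus, and let $\Phi(x)=\epsilon\arctan(x/\epsilon)$. For fixed data, $\widetilde\xi$ does not depend on $\vartheta$. Integrating by parts in $\vartheta$, and then integrating over the data, gives
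$$E\{\Phi'(X-\widetilde\xi)\|\nabla X\|^2\}=-E\{\Phi(X-\widetilde\xi)\,T\}\le C\epsilon\Lambda^{1/2}.$$
The derivative $\Phi'$ is positive, and it is at least $1/2$ on $[-\epsilon,\epsilon]$. If $\epsilon$ is a small multiple of $\Lambda^{1/2}$, we obtain
$$E\{\|\nabla X\|^2I(|X-\widetilde\xi|\le\epsilon)\}\le\Lambda/2 .$$
By the Cauchy–Schwarz inequality,
$$\Lambda/2\le E\{\|\nabla X\|^2I(|X-\widetilde\xi|>\epsilon)\}\le\sqrt3\,\Lambda\,P(|X-\widetilde\xi|>\epsilon)^{1/2}.$$
Hence $P(|X-\widetilde\xi|>\epsilon)\ge1/12$ for some $\vartheta$. Since $\epsilon^2\ge c\,r_G$ by (A.8), the proof is complete. ∎
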